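# Polynomial-Time Sampling Given the Groups Selected by the Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference after the group Lasso calls for the distribution of a Gaussian response given the selected groups. The conditioning event is curved and nonconvex, and its probability can be exponentially small. We give a sampler for this distribution that uses polynomially many group Lasso fits and checks its own convergence. For every response and every hypothesized mean, it either draws from the conditional distribution, up to a prescribed error, or raises an alarm. When the hypothesized mean is group sparse and correct, the alarm is rare, so an alarm refutes such a mean. The design needs only bounded sparse eigenvalues. The same guarantees hold for estimating the selection probability with small relative error. The proof augments the estimator and its subgradient by one further scalar per selected group. This makes the sample space convex and yields a dimension-free Poincaré inequality.

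## 1 Introduction

High-dimensional regression often has two stages: a penalized estimator picks a model, and the same data are then used for inference. A standard way to account for the first stage is to condition on its outcome (Fithian et al. 2014). For the Lasso, the responses that give a prescribed support and signs form a polyhedron (Lee et al. 2016), so the conditional law is log-concave. This structure is lost when predictors are selected in groups.

### 1.1 Group inference after selection

Let $y\sim P_\mu=\mathcal N_n(\mu,I)$, the noise having been scaled to unit variance. The design $X=[X_1\mid\cdots\mid X_J]$ is fixed, and group $j$ has $p_j\le m$ columns. The group Lasso (Yuan and Lin 2006) is
$$\hat\beta(y)\in\arg\min_\beta\ \tfrac12\|y-X\beta\|^2+\lambda\sum_{j=1}^J\|\beta_j\|,\tag{1.1}$$
with ties broken by any fixed measurable rule. Put
$$\mathcal A(y)=\{j:\hat\beta_j\ne0\},\qquad E_A=\{y:\mathcal A(y)=A\},\qquad \pi_A=P_\mu(\,\cdot\mid E_A).$$

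Conditional inference poses two computational problems. Tests and confidence regions require draws from $\pi_A$, and the selective likelihood requires $P_\mu(E_A)$. Both are out of reach of the parametric bootstrap, because $P_\mu(E_A)$ can decay exponentially in the number of groups near the selection threshold.

Zhou and Min (2016), extending Zhou (2014), derived the joint density of $\hat\beta$ and its subgradient. They proposed using it to sample from $\pi_A$ by Markov chain Monte Carlo and left this as future work. Min and Zhou (2019) developed such a sampler for the Lasso, without a mixing bound, and again listed the group Lasso as open.

Other methods avoid $\pi_A$ by conditioning on more. Loftus and Taylor (2015) and Yang et al. (2016) reduce the problem to one dimension. Panigrahi et al. (2023), building on Tian Harris et al. (2016), randomize the objective, condition on the directions of the selected groups, and apply a Laplace approximation.

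### 1.2 Contributions of this work

We solve both problems in polynomial time for every group-sparse mean that the data do not refute (Theorems 2.1 and 4.2). To our knowledge these are the first such guarantees for the group Lasso. We condition on the selected groups alone, do not randomize the selection, and need no incoherence or minimum signal condition. For large, weakly correlated groups the penalty may be as small as $(1+o(1))\sqrt m$, the norm of the noise in one group.

The Markov chain is the proximal sampler (Lee et al. 2021; Chen et al. 2022), with the capped rejection step of Kook et al. (2024). Vempala and Wibisono (2026) analyze it on nonconvex bodies, assuming a Poincaré inequality and a volume growth condition. Here the main task is to prove an inequality of that kind, which can fail badly on $E_A$ as a whole. We prove it for functions supported near an explicit set whose membership can be checked (Theorem 3.4).

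Inequalities restricted to typical sets appear in other settings (Huang et al. 2025; Wang et al. 2026), and our transport step is that of Cordero-Erausquin (2002). The new ingredients are a second augmentation and its use as a certificate of global convergence.

Subscripts on vectors refer to groups, and $X_B$ collects the groups in $B$. The letter $C$ denotes absolute constants. We fix a small absolute constant $c_0$ and then a large one $C_0$; the constants $C$ depend on neither. Cost is measured by the number of exact solutions of (1.1).

## 2 The Basic Idea

### 2.1 The KKT conditions

Let $v=X^{\mathsf T}(y-X\hat\beta)$. The KKT conditions say that $\|v_j\|\le\lambda$, with $v_j=\lambda\hat\beta_j/\|\hat\beta_j\|$ for active $j$. The residual is the projection of $y$ onto a convex set, so it is unique and 1-Lipschitz in $y$. Following Minty (1962), we encode the augmented estimator $(\hat\beta,v)$ by
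$$z=\hat\beta+v,\qquad r_j=\|z_j\|,\qquad s_j=z_j/r_j.$$
Then $v_j$ is the projection of $z_j$ onto the ball of radius $\lambda$, and $j$ is active exactly when $r_j>\lambda$.

Fix $\kappa\ge1$ and put $\delta=\kappa-1$ and $\eta=c_0/\kappa$. Call a set $B$ of groups *regular* if the eigenvalues of $X_B^{\mathsf T}X_B$ lie in $[1/\kappa,\kappa]$. Let $\epsilon\in(0,1/2)$ be a tolerance.

**Assumption 1.** Each single group is regular, and for some $t\ge C_0\sqrt{\log(nJ\lambda/\epsilon)}$,
$$\lambda\ge\max\{\sqrt m,\ C_0\kappa^3(\delta\sqrt m+t)\}.$$

**Definition 1.** For regular $B$, let $\Psi=X_B^{\mathsf T}X_B$, $g=X_B^{\mathsf T}(y-\mu)$ and $f=\Psi^{-1}g$. The set $G$ consists of the responses $y$ such that

- (G1) $\|v_j\|\le\lambda-2t\sqrt\kappa$ for $j\notin B$;
- (G2) $\|g_j\|\le2\lambda$ and $\|f_j-g_j\|\le\eta\lambda$ for $j\in B$;
- (G3) $\langle s_j,g_j\rangle\le p_j/r_j+\eta\lambda$ for $j\in\mathcal A(y)$;
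- (G4) $\|y-\mu\|\le\sqrt n+t$.

### 2.2 A sampler with an alarm

Set $h=n^{-2}\lambda^{-6}$ and $T=\lceil n^3\lambda^{10}\epsilon^{-2}\rceil$.

**Algorithm 1.** Given $y$ and $\mu$:

1. Draw a pilot $y^\circ\sim P_\mu$ and let $B=\{j:\|v_j(y^\circ)\|>\lambda-4t\sqrt\kappa\}$. Draw $\tau$ uniformly from $\{T,\dots,2T-1\}$ and set $y^{(0)}=y$.
2. For $0\le i<\tau$, draw $\xi\sim\mathcal N(y^{(i)},hI)$ and then $T^3$ independent candidates from $\mathcal N\big(\frac{\xi+h\mu}{1+h},\frac h{1+h}I\big)$. Let $y^{(i+1)}$ be the first candidate with active set $\mathcal A(y)$. If there is none, the step *fails* and $y^{(i+1)}=y^{(i)}$.
3. Return $y^*=y^{(\tau)}$. Raise an *alarm* if $B$ is not regular, a step fails, or some $y^{(i)}\notin G$.

This takes $O(T^4)$ fits.

**Theorem 2.1.** *Let $\mu\in\mathbb R^n$, and let $A$ be any set with $P_\mu(E_A)>0$.*

*(a) For every design, the kernel $y\mapsto y^*$ is reversible with respect to $\pi_A$.*

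*(b) Under Assumption 1, for every $y\in E_A$ and every Borel set $F$,*
$$\big|\mathbb P(y^*\in F,\ \text{no alarm})-\pi_A(F)\,\mathbb P(\text{no alarm})\big|\le\epsilon.$$

*(c) Under Assumption 1, if $y\sim P_\mu$ then $\mathbb P(\text{alarm})\le\epsilon+\mathbb P(B\text{ is not regular})$.*

Part (b) assumes no relation between $y$ and $\mu$. In particular, a chain that is trapped in one of several modes must raise the alarm.

The last term in (c) is controlled by a sparse Riesz condition of the kind used by Wei and Huang (2010).

**Proposition 2.2.** *Under Assumption 1, $\mathbb P(B\text{ is not regular})\le Je^{-t^2/2}\le\epsilon$ in each of two cases:*

*(i) The set of all groups is regular, and $\mu$ is arbitrary.*

*(ii) The mean is $\mu=X\beta$, where $\beta$ has at most $k$ active groups, $k\ge1$. Every set of at most $18\kappa^6k$ groups is regular, and $\lambda\ge\sqrt m+C_0\kappa^3(\delta\sqrt m+t)$.*

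Both results are proved in Appendix B. They rest on the geometry developed next.

## 3 Estimator Augmentation

Throughout this section Assumption 1 holds, $B$ is regular and $G\cap E_A\neq\varnothing$, so $A\subset B$. Proofs are in Appendix A.

### 3.1 Joint density

Restrict (1.1) to the groups in $B$, and let $z$ now refer to this restricted problem. Its solution is $b(z)=z-v(z)$, and the KKT conditions read $X_B^{\mathsf T}y=\Psi b+v$. The Jacobian $D(z)$ of $b$ is block diagonal. Its $j$th block is $0$ when $r_j<\lambda$ and $I-(\lambda/r_j)(I-s_js_j^{\mathsf T})$ when $r_j>\lambda$.

The vector
$$w(z)=\Psi^{-1/2}(\Psi b+v-X_B^{\mathsf T}\mu)=\Psi^{-1/2}g$$
gives orthonormal coordinates for the projection of $y-\mu$ onto the span of $X_B$. Let $w^\perp$ be the remaining orthonormal coordinates. The next lemma expresses the augmented density of Zhou and Min (2016) in these variables.

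**Lemma 3.1.** *The map $z\mapsto w$ is a bijection, and it and its inverse are $\sqrt\kappa$-Lipschitz. Under $P_\mu$, $z$ is independent of $w^\perp$ and has density proportional to $e^{-V}$, where*
$$V(z)=\tfrac12\|w(z)\|^2-\log\det(I+\Delta D(z)),\qquad\Delta=\Psi-I.$$
*For symmetric $0\preceq D\preceq I$, the matrix $M(D)=(I+\Delta D)^{-1}\Delta$ has norm at most $\kappa\delta$.*

Let $E_A^B\supset E_A$ be the event that the restricted problem selects $A$. Up to a null set, it corresponds to
$$\Omega_A=\{z:r_j>\lambda\text{ for }j\in A,\ r_j<\lambda\text{ for }j\in B\setminus A\}.$$
Let $G^+$ be the set of points at distance less than 1 from $G\cap E_A$. Although $V$ need not be convex, it lies above its tangents at these points.

**Lemma 3.2.** *The sets $E_A$ and $E_A^B$ agree on $G^+$. If $z\in\Omega_A$ comes from a response in $G^+$, then for all $z'\in\Omega_A$,*
$$V(z')\ge V(z)+\langle\nabla V(z),z'-z\rangle+\|z'-z\|^2/(4\kappa).$$
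*Moreover, $\|\nabla_jV(z)\|\le4\lambda$ and $\langle\nabla_jV(z),s_j\rangle\le p_j/r_j+C\eta\lambda$ for $j\in A$.*

### 3.2 A convex sample space

The set $\Omega_A$ has a hole for each selected group, so no continuous reparameterization makes it convex. We add one dimension per selected group instead. For $j\in A$ take $(x_j,r_j)\in\mathbb R^{p_j}\times(\lambda,\infty)$ and set
$$z_j=r_j\,x_j/\|x_j\|,\qquad a_j=\|x_j\|-r_j.$$
The vector $q=\big((x_j,r_j)_{j\in A},(z_j)_{j\in B\setminus A},w^\perp\big)$ ranges over an open convex set $Q$. Off the null set where some $x_j=0$, it determines a response $y(q)$. With $\zeta\sim\mathcal N(0,1)$, define
$$W(q)=V(z)+\tfrac12\|w^\perp\|^2+\sum_{j\in A}\Big\{\frac{a_j^2}{2\eta}+\log H_j(r_j)\Big\},\qquad H_j(r)=\mathbb E\Big(1+\frac{\sqrt\eta\,\zeta}r\Big)^{p_j-1}.$$
The factor $H_j$ is chosen so that integrating out $a_j$ returns, almost exactly, the original density.

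**Lemma 3.3.** *Suppose $y(q)\in G^+$ and $|a_j/\eta-p_j/r_j|\le4\eta\lambda$ for all $j\in A$. Then for every $q'\in Q$ with all $x_j'\ne0$,*
$$W(q')\ge W(q)+\langle\nabla W(q),q'-q\rangle+\|q'-q\|^2/(48\kappa).$$

### 3.3 A Poincaré inequality

**Theorem 3.4.** *For every Lipschitz $\varphi\ge0$ on $\mathbb R^n$ that vanishes outside $G^+$,*
$$\operatorname{Var}_{\pi_A}(\varphi)\le C\kappa^2\int\big(\|\nabla\varphi\|^2+Je^{-t^2}\varphi^2\big)\,d\pi_A.$$

The variance is taken over all of $E_A$, including regions the chain never visits. This is possible because $q'$ in Lemma 3.3 is arbitrary, and it is why a local check certifies global convergence.

### 3.4 Examples

**Example 1 (Orthogonal design).** Let $X^{\mathsf T}X=I$, $\mu=0$, $p_j=m$ and $\lambda=\sqrt m$, with $m$ a large multiple of $\log(nJ/\epsilon)$. Each group is selected with probability near $1/2$, so every model has probability $e^{-\Theta(J)}$. The selected directions are uniform on their spheres, so $\pi_A$ surrounds every hole. Case (i) of Proposition 2.2 covers this penalty for every Gram matrix within a small constant of $I$ in spectral norm.

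**Example 2 (Gaussian design).** Let the rows of $X$ be independent $\mathcal N(0,\Sigma/n)$, with the spectrum of $\Sigma$ bounded above and below. The eigenvalue condition in case (ii) holds with high probability when $k(m+\log J)/n$ is below a small constant. If $\Sigma=I$, $k(m+\log J)=o(n)$ and $\log(nJ/\epsilon)=o(m)$, then we may take $\delta\to0$ and $\lambda=(1+o(1))\sqrt m$.

**Example 3 (Lasso).** Let $m=1$, $X=I$, $\mu=0$ and $A\neq\varnothing$. Then $\pi_A$ has $2^{|A|}$ separated components of equal mass, and the chain mixes slowly. Condition (G3) fails throughout $E_A$, so the alarm sounds.

## 4 Applications in Statistical Inference

### 4.1 Tests and confidence regions

Let $\mathcal T$ be any statistic, possibly depending on $A$ and $\mu$. The ideal selective p-value for the mean $\mu$ is $p_A(y)=\pi_A\{\mathcal T\ge\mathcal T(y)\}$.

Following Besag and Clifford (1989), run Algorithm 1 once from $y$. From its output, run it $R$ more times independently to obtain $y_1^*,\dots,y_R^*$. Put
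$$\hat p=\frac{1+\#\{i:\mathcal T(y_i^*)\ge\mathcal T(y)\}}{R+1}.$$

**Corollary 4.1.** *For every $A$ of positive probability, $P_\mu(\hat p\le\alpha\mid\mathcal A=A)\le\alpha$. Under Assumption 1, for every $y\in E_A$ and $x>0$,*
$$\mathbb P\big(\text{no alarm},\ |\hat p-p_A(y)|>x+1/R\big)\le2e^{-2Rx^2}+R\epsilon.$$
*If $y\sim P_\mu$ and Proposition 2.2 applies, the probability of any alarm is at most $2(R+1)\epsilon$.*

To form a confidence region, exclude a candidate $\beta$ if, at $\mu=X\beta$, an alarm sounds or $\hat p\le\alpha$. Conditional coverage is at least $1-\alpha-P_\mu(\text{alarm}\mid\mathcal A)$, and the last term has mean at most $2(R+1)\epsilon$. Any given $\beta$ that the ideal test rejects is also excluded, up to the stated Monte Carlo error. Pairing a conditional test with an unconditional one of small level is the hybrid principle of Andrews et al. (2024); here it also makes the computation tractable.

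### 4.2 Selection probabilities

**Theorem 4.2.** *Let Assumption 1 hold with $t\ge C_1\sqrt{\log(nJ\lambda/\epsilon)}$, where $C_1$ is a large absolute constant. There is an algorithm that, given $y$ and $\mu$, uses $(n\lambda/\epsilon)^{O(1)}$ fits and returns either an alarm or a number $\hat P$. It has two properties.*

*(a) For every $\mu$ and every $y\in E_A$ with $P_\mu(E_A)>0$,*
$$\mathbb P\big(\text{no alarm},\ |\hat P/P_\mu(E_A)-1|>\epsilon\big)\le\epsilon.$$

*(b) If $y\sim P_\mu$ and Proposition 2.2 applies, then $\mathbb P(\text{alarm})\le\epsilon$.*

The cost does not depend on how small $P_\mu(E_A)$ is.

## 5 Discussions

The curvature of the group Lasso selection event does not prevent efficient conditional inference at means compatible with the data. Several limits of the results should be noted.

The mean and variance are fully specified. We therefore decide membership in a joint confidence region, and do not treat further conditioning on nuisance statistics. Theorem 2.1(b) applies to a plug-in mean, but we do not bound the alarm probability there. The polynomial exponents are large and have not been optimized. Other block norms remain open, as do penalties that select many pure-noise groups when there are more predictors than observations.

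## Appendix

We repeatedly use the following consequences of Assumption 1:
$$\eta\lambda\ge100\kappa^2(\delta\sqrt m+t),\qquad\eta^3\lambda^2\ge2t^2,\qquad\eta^2\lambda\ge1,\qquad\kappa^2Je^{-t^2/2}\le T^{-3}.$$

## A Proof of the Poincaré Inequality

### A.1 Proof of Lemma 3.1

For two points $z,z'$ put $\bar b=b'-b$ and $\bar v=v'-v$. Since $v$ is a convex projection, $\langle\bar b,\bar v\rangle\ge0$. Hence
$$\|w'-w\|^2=\bar b^{\mathsf T}\Psi\bar b+2\langle\bar b,\bar v\rangle+\bar v^{\mathsf T}\Psi^{-1}\bar v$$
lies between $\kappa^{-1}\|z'-z\|^2$ and $\kappa\|z'-z\|^2$. The map is onto because a solution always exists.

The same computation with $\bar b=Dx$ and $\bar v=(I-D)x$ gives $\|\Psi^{-1/2}(I+\Delta D)x\|\ge\|x\|/\sqrt\kappa$. Thus $\|(I+\Delta D)^{-1}\|\le\kappa$, and the determinant is positive by continuity from $D=0$. Since $\|\Delta\|\le\delta$, the bound on $M$ follows.

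Finally, $(w,w^\perp)$ is standard normal, and $w(z)$ has Jacobian $\Psi^{-1/2}(I+\Delta D(z))$. A change of variables gives the density. ∎

### A.2 Proof of Lemma 3.2

On $G\cap E_A$ the full and restricted solutions coincide. The restricted residual is 1-Lipschitz, so by (G1) it satisfies the KKT inequalities for $j\notin B$ strictly throughout $G^+$. There the restricted solution is the unique full solution. This proves the first claim.

Moving $y$ by at most 1 within $E_A^B$ changes $g$, $f$, $\lambda s_j$ and $p_j/r_j$ by at most $\sqrt\kappa$, for $j\in A$. At the given $z$ we therefore have
$$\|g_j\|\le3\lambda,\qquad\|f_j-g_j\|\le2\eta\lambda,\qquad\langle s_j,g_j\rangle\le p_j/r_j+2\eta\lambda.\tag{A.1}$$

Expanding the square gives
$$\tfrac12\|w'\|^2-\tfrac12\|w\|^2=\langle g,z'-z\rangle+\langle f-g,v'-v\rangle+\tfrac12\|w'-w\|^2.\tag{A.2}$$
For $j\notin A$, $v_j=z_j$ is linear. For $j\in A$, multiplying $\lambda z_j/\|z_j\|$ by a radial cutoff extends it smoothly inside the ball. The $i$th derivative of the extension is bounded by $C\lambda^{1-i}$ for $i\le3$. By Taylor's theorem, linearizing $v'-v$ in (A.2) costs at most $C\eta\|z'-z\|^2$.

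The first and second derivatives of $\log\det(I+\Delta D)$ in a direction $U$ are $\operatorname{tr}(MU)$ and $-\operatorname{tr}(MUMU)$. Write $d_j=\|z_j'-z_j\|$. The block $D_j'-D_j$ has Frobenius norm at most $C\sqrt m\,d_j/\lambda$. It differs from its linearization by at most $Cm\,d_j^2/\lambda^2$ in trace norm. So the log determinant differs from its linearization in $z$ by at most
$$C(\kappa\delta+\kappa^2\delta^2)\,m\lambda^{-2}\|z'-z\|^2\le C\eta\|z'-z\|^2.$$
Each block of its gradient has norm at most $C\kappa\delta m/\lambda\le C\eta\lambda$.

The last term of (A.2) is at least $\|z'-z\|^2/(2\kappa)$, which gives the tangent inequality for small $c_0$. The same bounds give $\|\nabla_jV-g_j\|\le C\eta\lambda$, and (A.1) completes the proof. ∎

### A.3 Proof of Lemma 3.3

Each $H_j$ is a nonnegative combination of powers $r^{-2i}$. It is therefore log-convex, and $\log H_j$ lies above its tangents.

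Fix $j\in A$ and drop the subscript. Put
$$\rho=\|x\|,\quad\theta=1-\langle s,s'\rangle,\quad\Pi=I-ss^{\mathsf T},\quad\gamma=\nabla_jV,\quad d=\|z'-z\|,\quad\bar a=a'-a.$$
The differentials of $z$ and $a$ at $q$, applied to $q'-q$, are
$$\dot z=(r'-r)s+(r\rho'/\rho)\Pi s',\qquad\dot a=\bar a-\rho'\theta.$$
Consequently
$$z'-z-\dot z=-r'\theta s+\frac{a(r'-r)-r\bar a}\rho\,\Pi s'.$$
By Lemma 3.2, this group contributes at least $d^2/(4\kappa)+\mathcal R$ to the excess of $W(q')$ over its tangent, where
$$\mathcal R=\langle\gamma,z'-z-\dot z\rangle+\frac{a'^2-a^2-2a\dot a}{2\eta}.$$
Substituting $\rho'=r'+a+\bar a$ gives
$$\mathcal R=\frac{\bar a^2}{2\eta}+\Big(\frac a\eta-\langle\gamma,s\rangle\Big)r'\theta+\frac{(a^2+a\bar a)\theta}\eta+\langle\gamma,\Pi s'\rangle\frac{a(r'-r)-r\bar a}\rho.$$

From $d^2=(r'-r)^2+2rr'\theta$ we get $|r'-r|\le d$ and $r'\theta\le d^2/(2\lambda)$. Also $\theta$ and $\|\Pi s'\|$ are at most $\|s'-s\|\le d/\lambda$.

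The hypothesis gives $|a|\le2\eta\lambda$, and so $\rho\ge r/2$. Together with Lemma 3.2 it also gives $a/\eta-\langle\gamma,s\rangle\ge-C\eta\lambda$, because the terms $p_j/r_j$ cancel. Therefore
$$\mathcal R\ge\frac{\bar a^2}{2\eta}-C\eta d^2-10|\bar a|d\ge\frac{\bar a^2}{4\eta}-C\eta d^2.$$
For small $c_0$ the group thus contributes at least $(d^2+\bar a^2)/(8\kappa)$.

Finally, $x'-x=(z'-z)+\bar as'+a(s'-s)$, which gives
$$\|x'-x\|^2+(r'-r)^2\le6(d^2+\bar a^2).$$
The inactive blocks and $w^\perp$ contribute at least their squared increments divided by $4\kappa$. Summing proves the lemma. ∎

### A.4 A transport lemma

We use the Brenier–McCann theorem (Villani 2003, Theorems 2.12 and 4.8). For boundedly supported probability densities $\rho,\nu'$ on $\mathbb R^N$, there is a Lipschitz convex $\psi$ whose gradient pushes $\rho$ to $\nu'$. It satisfies $\rho=\nu'(\nabla\psi)\det\nabla^2\psi$ at $\rho$-almost every point. Here $\nabla^2\psi$ is the Alexandrov Hessian, whose trace is at most the distributional Laplacian of $\psi$.

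**Lemma A.1.** *Let $\nu\propto e^{-W}$ be a probability density on an open convex set $Q\subset\mathbb R^N$. Let $\phi\ge0$ have bounded support, with $\phi$ and $\phi^2\nu$ Lipschitz on $Q$. Suppose that wherever $\phi(q)>0$, $W$ is differentiable and*
$$W(q')\ge W(q)+\langle\nabla W(q),q'-q\rangle+\|q'-q\|^2/L$$
*for all $q'$ outside a fixed null set. Then $\operatorname{Var}_\nu(\phi)\le L\int\|\nabla\phi\|^2d\nu$.*

*Proof.* Normalize so that $\rho=\phi^2\nu$ is a probability density. Transport $\rho$ to $\nu$ conditioned on a large ball, and put $Y(q)=\nabla\psi(q)-q$. The hypothesis and the bound $\log\det\nabla^2\psi\le\operatorname{tr}\nabla^2\psi-N$ give, $\rho$-almost everywhere,
$$\log\phi^2\le-\langle\nabla W,Y\rangle-\|Y\|^2/L+\operatorname{tr}\nabla^2\psi-N+o(1).$$
Here $o(1)$ is a constant that vanishes as the ball grows.

Let $\chi=\min\{1,\operatorname{dist}(\cdot,Q^c)/s\}$. This function is concave on $Q$, so $\langle\nabla\chi,Y\rangle\ge-1$. Also $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. Integration by parts against the compactly supported Lipschitz function $\chi\rho$ yields
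$$\int\chi\rho\,(\operatorname{tr}\nabla^2\psi-N)\le-\int\chi\langle\nabla\rho,Y\rangle+\rho\{\chi<1\}.$$

Now $\nabla\rho=2\phi\nu\nabla\phi-\rho\nabla W$, so the terms in $\nabla W$ cancel. Moreover
$$-2\phi\langle\nabla\phi,Y\rangle-\phi^2\|Y\|^2/L\le L\|\nabla\phi\|^2.$$
Let $s\to0$ and then let the ball grow. We obtain $\int\phi^2\log\phi^2d\nu\le L\int\|\nabla\phi\|^2d\nu$. By Jensen's inequality the left side is at least $-2\log\int\phi\,d\nu\ge1-(\int\phi\,d\nu)^2$. ∎

### A.5 Proof of Theorem 3.4

It suffices to treat $\pi'=P_\mu(\cdot\mid E_A^B)$. Indeed, $\varphi$ vanishes on $E_A^B\setminus E_A$. After multiplication by $P_\mu(E_A^B)$, the variance becomes
$$\int_{E_A}\varphi^2dP_\mu-\Big(\int_{E_A}\varphi\,dP_\mu\Big)^2\Big/P_\mu(E_A^B),$$
and this decreases when the denominator is replaced by $P_\mu(E_A)$.

In polar coordinates, $dx_j\,dr_j=(1+a_j/r_j)^{p_j-1}da_j\,dz_j$. Hence $e^{-W}dq$ is proportional to $\pi'(dy)\prod_{j\in A}k_j(da_j\mid r_j)$, where
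$$k_j(da\mid r)=\mathbf 1\{a>-r\}(1+a/r)^{p_j-1}\,\mathcal N(0,\eta)(da)/H_j(r).$$
Let $\bar k_j$ be $k_j$ normalized to a probability measure.

The mode $a^0\ge0$ of $\bar k_j$ solves $a^0/\eta=(p_j-1)/(r+a^0)$. Therefore $a^0\le\eta\lambda$ and $|a^0/\eta-p_j/r|\le2\eta\lambda$. The density of $\bar k_j$ relative to $\mathcal N(a^0,\eta)$ is log-concave and maximal at $a^0$. Thus $\bar k_j(|a-a^0|>x)\le e^{-x^2/(2\eta)}$, and in particular
$$\bar k_j\big(|a/\eta-p_j/r|>3\eta\lambda\big)\le e^{-t^2}.\tag{A.3}$$

To find the mass of $k_j$, apply the reflection $a\mapsto-2r-a$ to the integral defining $H_j$. The absolute contribution of $\{a<-r\}$, divided by that of $\{a>-r\}$, is
$$\int e^{-2r(r+a)/\eta}d\bar k_j\le\bar k_j(a<-r/2)+e^{-r^2/\eta}\le2e^{-t^2}.$$
So $k_j$ has mass $1+O(e^{-t^2})$, uniformly in $r$. The probability measures $\nu\propto e^{-W}$ and $\bar\nu=\pi'\prod_j\bar k_j$ consequently have densities within a factor 2 of each other.

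Let $\chi$ be the piecewise linear function of $\max_{j\in A}|a_j/\eta-p_j/r_j|$ that equals 1 below $3\eta\lambda$ and 0 above $4\eta\lambda$. Its Lipschitz constant in $q$ is at most $C/(\eta^2\lambda)\le C$. Put $\phi(q)=\chi(q)\varphi(y(q))$.

The support of $\phi$ is bounded by (G4), and $\|x_j\|\ge r_j/2$ on it. There $W$ is smooth up to the boundary of $Q$, and $y(q)$ has derivative of norm at most $C\sqrt\kappa$. Lemmas 3.3 and A.1 apply. With (A.3) they give
$$\operatorname{Var}_{\bar\nu}(\phi)\le C\kappa\int\|\nabla\phi\|^2d\bar\nu\le C\kappa^2\int\big(\|\nabla\varphi\|^2+Je^{-t^2}\varphi^2\big)d\pi'.$$
Finally, (A.3) gives $\operatorname{Var}_{\pi'}(\varphi)\le2\operatorname{Var}_{\bar\nu}(\phi)+2Je^{-t^2}\int\varphi^2d\pi'$. ∎

## B Remaining Proofs

### B.1 Proof of Theorem 2.1(a) and (b)

Let $Y\sim\pi_A$ and $\xi=Y+\sqrt h\,\zeta$, where $\zeta$ is now an independent standard normal vector. Let $Y'$ be a conditionally independent copy of $Y$ given $\xi$. One step from $Y$ moves to $Y'$ with a probability that depends only on $\xi$, and otherwise stays. The step is therefore reversible, and so is any mixture of its powers. This proves (a).

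For (b), fix the pilot. We may assume that $B$ is regular and $y\in G$, since otherwise the alarm is certain. Norms of functions are taken in $L^2(\pi_A)$. For bounded $u$, let
$$\bar u(\xi)=\mathbb E[u(Y)\mid\xi],\qquad Ku(x)=\mathbb E\,\bar u(x+\sqrt h\,\zeta).$$
We claim that if $u\ge0$ vanishes outside $G\cap E_A$, then
$$\operatorname{Var}_{\pi_A}(u)\le\Gamma\big(\|u\|^2-\|Ku\|^2\big)+\|u\|^2/T,\qquad\Gamma=n^2\lambda^7.\tag{B.1}$$

We have $\nabla Ku(x)=h^{-1/2}\mathbb E[\zeta\,\bar u(x+\sqrt h\zeta)]$. Bessel's inequality gives
$$h\int\|\nabla Ku\|^2d\pi_A\le\mathbb E\,\bar u(\xi)^2-\|Ku\|^2\le\|u\|^2-\|Ku\|^2.$$

Let $F_0$ be the set of points at distance at least $1/2$ from $G\cap E_A$. If $u'$ is supported in $F_0$, then $u(Y)u'(Y')\ne0$ forces $\|Y-\xi\|\ge1/4$ or $\|Y'-\xi\|\ge1/4$. These events have probability at most $e^{-t^2}$, and they are independent of $Y$ and $Y'$ respectively. Cauchy–Schwarz and duality give $\|\mathbf 1_{F_0}Ku\|^2\le4e^{-t^2}\|u\|^2$.

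Take a 2-Lipschitz cutoff $\chi$ that equals 1 off $F_0$ and 0 off $G^+$. Theorem 3.4 applied to $\chi Ku$ now gives
$$\operatorname{Var}(Ku)\le C\kappa^2h^{-1}\big(\|u\|^2-\|Ku\|^2\big)+C\kappa^2Je^{-t^2}\|u\|^2.$$
Since $\operatorname{Var}(u)=\operatorname{Var}(Ku)+\|u\|^2-\|Ku\|^2$, this proves (B.1).

Let $u_i$ be the density, relative to $\pi_A$, of $y^{(i)}$ on the event that no alarm has occurred through step $i$. It vanishes outside $G\cap E_A$, has integral at most 1, and satisfies $0\le u_{i+1}\le Ku_i$.

Each first-step candidate has law $\mathcal N(\mu+\varrho(y-\mu),(1-\varrho^2)I)$, where $\varrho=1/(1+h)$. Its density relative to $P_\mu$ is at most $(1-\varrho^2)^{-n/2}e^{\|y-\mu\|^2/2}$. Since $1-\varrho^2\ge h$, condition (G4) gives
$$\|u_1\|^2\le\sup u_1\le T^3h^{-n/2}e^{(\sqrt n+t)^2/2}\le e^{n\lambda^2}.$$

The norms $\|u_i\|$ are nonincreasing. While $\|u_i\|^2\ge2$ we have $\operatorname{Var}(u_i)\ge\|u_i\|^2/2$, so (B.1) gives $\|u_{i+1}\|^2\le(1-\frac1{4\Gamma})\|u_i\|^2$. As $T-1\ge4\Gamma n\lambda^2$, it follows that $\|u_T\|^2\le2$. Summing (B.1) then yields
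$$\frac1T\sum_{i=T}^{2T-1}\operatorname{Var}(u_i)\le\frac{2(\Gamma+1)}T\le\epsilon^2.$$
The average of these $u_i$ is the density of $y^*$ on the event of no alarm. It has mean $\mathbb P(\text{no alarm})$ and variance at most $\epsilon^2$. This proves (b). ∎

### B.2 Proof of Theorem 2.1(c)

By (a), each $y^{(i)}$ has law $P_\mu$ and is independent of the pilot. It suffices to show that, on the event that $B$ is regular, a given state lies outside $G$ or a given step fails with probability at most $CT^{-2}$. A union bound then gives $C/T\le\epsilon$.

**The set $G$.** The difference $\|v_j(y)\|-\|v_j(y^\circ)\|$ has mean zero and is $\sqrt{2\kappa}$-Lipschitz in $(y,y^\circ)$. Gaussian concentration shows that (G1) and (G4) hold outside probability $2Je^{-t^2/2}$.

Now fix the pilot and use the restricted problem, which agrees with the full one under (G1). An $L$-Lipschitz map into $\mathbb R^{p_j}$ is within $L(\sqrt{p_j}+t)$ of its mean outside probability $e^{-t^2/2}$. The maps $g_j$, $f_j-g_j$ and $z_j-g_j=(X_B^{\mathsf T}\mu-\Delta b)_j$ have Lipschitz constants $\sqrt\kappa$, $\delta$ and $\delta\sqrt\kappa$.

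Put $\omega=\kappa^2(\delta\sqrt m+t)$ and $\bar z_j=\mathbb Ez_j$. Outside probability $4Je^{-t^2/2}$, for all $j\in B$,
$$\|g_j\|\le\sqrt{p_j}+\omega,\quad\|f_j-g_j\|\le\omega,\quad\|z_j-g_j-\bar z_j\|\le\omega,\quad\langle\bar z_j,g_j\rangle\le\omega\|\bar z_j\|.$$
This gives (G2). For active $j$ we have $\|\bar z_j\|\le4r_j$, so
$$\langle z_j,g_j\rangle\le4\omega r_j+(\sqrt{p_j}+\omega)^2+2\lambda\omega\le p_j+9\omega r_j,$$
which gives (G3). Thus $\mathbb P(B\text{ regular},\,y\notin G)\le T^{-2}$.

**Groups near the threshold.** For $0<\rho\le1/\lambda$ and any integer $l\ge1$, we claim that
$$P_\mu\big(y\in G,\ \#\{j\in B:|r_j-\lambda|\le\rho\}\ge l\big)\le(C\kappa^2n\lambda\rho)^l.\tag{B.2}$$
Fix $l$ such groups. Obtain $z'$ from $z$ by replacing their radii with arbitrary values in $(\lambda,\lambda+1/\lambda)$. We compare the densities at $z$ and $z'$.

- By (A.2) and (G2), $\|w'\|^2-\|w\|^2\le Cl$.
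- Each altered block of $D-D'$ has one singular value at most 1, and the others are at most $\lambda^{-2}$. The ratio of determinants, $\det(I+M(D')(D-D'))$, is therefore at most $[(1+\kappa\delta)(1+\kappa\delta\lambda^{-2})^m]^l\le(C\kappa^2)^l$.
- The polar volume factors have ratio at most $(1+\lambda^{-2})^{ml}\le e^l$.

Condition on the directions and the other blocks, and average over $z'$. The conditional density of these $l$ radii at $z$ is then at most $(C\kappa^2\lambda)^l$. Integrating and using $|B|\le n$ proves (B.2).

**Failed steps.** Given $\xi$, the current state has the same Gaussian law as each candidate. Put $\rho=t\sqrt{\kappa h}$ and $\bar r_j=\mathbb E[r_j\mid\xi]$. Outside probability $2Je^{-t^2/2}$, we have $|r_j-\bar r_j|\le\rho$ for all $j\in B$.

When this holds and $y\in G$, $\xi$ determines the status of every group outside $I=\{j\in B:|\bar r_j-\lambda|\le\rho\}$. Choose $l$ with $T\le2^l<2T$. By (B.2) at width $2\rho$, the case $|I|\ge l$ has probability at most $4^{-l}\le T^{-2}$.

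Otherwise $\mathcal A(y)$ belongs to a list of at most $2T$ models determined by $\xi$. A model with conditional probability $x$ is current and missed by all candidates with probability $x(1-x)^{T^3}\le T^{-3}$. Summing over the list gives at most $2T^{-2}$. ∎

### B.3 Proof of Proposition 2.2

Case (i) is immediate. In case (ii), put $e=y^\circ-\mu$. Outside probability $Je^{-t^2/2}$, every group satisfies $\|X_j^{\mathsf T}e\|\le\sqrt\kappa(\sqrt m+t)$. Define
$$\omega=\lambda-4t\sqrt\kappa-\sqrt\kappa(\sqrt m+t).$$
Then $\omega\ge(\lambda-\sqrt m)/2\ge\delta\sqrt m$, and hence $\delta\lambda\le2\kappa\omega$.

Let $S$ be the active set of $\beta$. Solve (1.1) for $y^\circ$, restricted to a regular set $H\supset S$. Let $I=\{j\in H\setminus S:\|v_j\|>\lambda-4t\sqrt\kappa\}$ and $a=v-X^{\mathsf T}e$. Write $\Psi$ for the Gram matrix of $S\cup I$. Eliminating the $S$ block from the KKT equations gives
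$$a_I+\Sigma\hat\beta_I=\Psi_{IS}\Psi_{SS}^{-1}a_S,$$
where the Schur complement $\Sigma$ has spectrum in $[1/\kappa,\kappa]$.

The right side has norm at most $2\delta\kappa\lambda\sqrt k$. For $j\in I$ we have $\|a_j\|\ge\omega$ and $\langle a_j,\hat\beta_j\rangle\ge0$. Take the inner product with $\Sigma^{-1}a_I$ and apply Cauchy–Schwarz in the $\Sigma^{-1}$ inner product. This gives $\|a_I\|\le2\delta\kappa^2\lambda\sqrt k$, so
$$|I|\le16\kappa^6k.\tag{B.3}$$

Among sets $H\supset S$ of size at most $18\kappa^6k$, choose one with the smallest optimal value. By (B.3), its active groups together with $S$ form a set $H_1$ of size at most $17\kappa^6k$. Adding any one group to $H_1$ cannot lower the value. So all KKT conditions hold, and this solution solves the full problem.

If $|B\setminus S|>16\kappa^6k$, enlarge $H_1$ within $S\cup B$ until it has $\lfloor16\kappa^6k\rfloor+1$ groups outside $S$. This contradicts (B.3). Hence $|B|\le17\kappa^6k$, and $B$ is regular. ∎

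### B.4 Proof of Corollary 4.1

If $y\sim\pi_A$, reversibility makes $y,y_1^*,\dots,y_R^*$ independent and identically distributed given the output of the first run. This proves validity.

For fixed $y$, condition on that output and apply Theorem 2.1(b) to each later run in turn. The probability of no alarm together with any event for $(y_1^*,\dots,y_R^*)$ is at most its $\pi_A^{\otimes R}$-probability plus $R\epsilon$. Hoeffding's inequality gives the second claim. The third follows from Theorem 2.1(c) and a union bound. ∎

### B.5 Proof of Theorem 4.2

We combine the bridge identity of Bennett (1976) with a discrete form of the localization of Eldan (2013), centered at the observed response.

**The algorithm.** Put $\vartheta=(\epsilon/(n\lambda))^6$ and $\sigma_i^2=(1+\vartheta)^{-i}$. Let $L$ be the first index with $\sigma_L\le\epsilon/(n\lambda^3)$. Starting from $\mu_0=\mu$, draw
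$$\xi_i\sim\mathcal N(y,\sigma_i^2I/\vartheta),\qquad\mu_{i+1}=\frac{\mu_i+\vartheta\xi_i}{1+\vartheta}.$$
Let $\gamma_i=\mathcal N(\mu_i,\sigma_i^2I)$ and $\varrho_i=d\gamma_{i+1}/d\gamma_i$. Define
$$\alpha_i=\mathbb E_{\gamma_i}[1\wedge\varrho_i\mid E_A],\qquad\alpha_i'=\mathbb E_{\gamma_{i+1}}[1\wedge\varrho_i^{-1}\mid E_A].$$
Then $\gamma_i(E_A)\alpha_i=\gamma_{i+1}(E_A)\alpha_i'$, so
$$P_\mu(E_A)=\gamma_L(E_A)\prod_{i<L}\alpha_i'/\alpha_i.\tag{B.4}$$

Estimate each factor from $R=\lceil CL^2\epsilon^{-2}\log(L/\epsilon)\rceil$ draws. For $\gamma_L(E_A)$ use direct simulation. For the others use independent runs of Algorithm 1 from $y$, rescaled to unit variance, with tolerance $\epsilon'=\epsilon/(16LR)$.

The rescaled penalties and $1/\epsilon'$ are at most $(n\lambda/\epsilon)^C$, and the penalties are at least $\lambda$. For large $C_1$, every run therefore satisfies Assumption 1 with the same $t$. Raise an alarm if any run does or if any estimate is below $1/2$. Otherwise insert the estimates into (B.4).

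**Proof of (a).** By Hoeffding's inequality and Theorem 2.1(b), there is probability at most $\epsilon/4$ that no run raises an alarm and some estimate has error above $\epsilon/(20L)$. Errors within this bound, in $2L+1$ estimates each at least $1/2$, give relative error at most $\epsilon$ in (B.4).

**Proof of (b).** If $y\sim P_\mu$, then $\gamma_i$ is the conditional law of $y$ given $\xi_0,\dots,\xi_{i-1}$. Thus Theorem 2.1(c) applies to every run. Each pilot has marginal law $P_\mu$, and its margin in the original units is $4\sigma_it\sqrt\kappa\le4t\sqrt\kappa$. Proposition 2.2 therefore also applies. The runs raise an alarm with total probability at most $4LR\epsilon'=\epsilon/4$.

It remains to show that all the factors are at least $3/4$ outside probability $\epsilon/2$. Draw $y'$ from $\gamma_i$ or $\gamma_{i+1}$ conditioned on $E_{\mathcal A(y)}$. In both cases $e'=(y'-\mu_i)/\sigma_i$ is marginally standard normal. With $\omega=\sqrt\vartheta(\xi_i-\mu_i)/\sigma_i\sim\mathcal N(0,(1+\vartheta)I)$,
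$$\log\varrho_i(y')=\frac n2\log(1+\vartheta)+\sqrt\vartheta\langle\omega,e'\rangle-\frac\vartheta2\|e'\|^2-\frac{\vartheta\|\omega\|^2}{2(1+\vartheta)}.$$
Its fourth moment is at most $Cn^4\vartheta^2$, whatever the dependence between $\omega$ and $e'$. By Jensen's inequality the same bound holds for $1-\alpha_i$ and $1-\alpha_i'$. Hence some $\alpha_i$ or $\alpha_i'$ is below $3/4$ with probability at most $CLn^4\vartheta^2\le\epsilon/4$.

Finally, $\mathbb E[1-\gamma_L(E_{\mathcal A(y)})]=\mathbb P(\mathcal A(y)\ne\mathcal A(y'))$, where $y'$ is a fresh draw from $\gamma_L$. Take an independent pilot for $P_\mu$. Outside probability $CT^{-2}$, its set $B$ is regular, both responses lie in $G$, and their radii differ by at most $2t\sqrt\kappa\sigma_L$ in every group of $B$. The active sets can then differ only if some radius is that close to $\lambda$. By (B.2), this has probability at most $Cn\lambda^2\sigma_L\le C\epsilon/\lambda$. Markov's inequality gives $\mathbb P(\gamma_L(E_{\mathcal A(y)})<3/4)\le\epsilon/4$. ∎
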